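# Local Secrecy of Stochastic Patrols via Markov Chain Lifting

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary hiding at one node of a graph sees only the times at which a patroller visits that node. We call a patrol *locally secret* if, at every node, these times form an i.i.d. Bernoulli process. We prove that every connected undirected graph carries a locally secret lifted Markov Chain (MC) with prescribed visit frequencies $\pi$ and polynomially many states, provided that the patroller may move $C\pi_{\max}/\pi_{\min}$ edges per time step and is seen only where it stops. Here $C$ is a large absolute constant, and the linear dependence on $\pi_{\max}/\pi_{\min}$ is optimal in the worst case. For uniform $\pi$, lifted MCs on certain graphs of bounded degree and linear diameter therefore attain exactly the maximum return-time entropy of the complete graph. Some skipping of nodes is necessary in general: on a large ring with uniform $\pi$, no patrol that moves at most one edge per step is locally secret, whatever its memory.

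## I. Introduction

This paper studies how little a patrol can reveal to an adversary who watches a single node. John, Díaz-García, Marden, and Bullo [1] recently introduced lifted MCs as patrol strategies. A lifted MC has several virtual states for each node, and they show that this hidden memory misleads an adversary who fits a model without memory. They measure unpredictability by the lifted Return-Time Entropy (RTE), which averages over the nodes the entropy of one return time.

Memory has a second effect. The successive return times of a non-lifted MC are independent, but those of a lifted MC need not be. An adversary with the correct model may therefore learn from the whole record of visits. We ask whether memory can instead make this record *useless at all nodes at once*, although the patroller moves only a bounded distance in each step. The following example shows the difficulty.

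### A. Running Example: Corridor Environment

Model a corridor as the path on nodes $1,\dots,n$. For $n=4$, the fastest strategy exhibited in [1] repeats the sweep $1,2,3,4,3,2$. Its return times to each central node alternate between $2$ and $4$. Its lifted RTE is $\frac23\log 2$, yet an adversary who has seen two visits can predict all later ones.

At the other extreme, a patroller could jump to an independent uniform node at each step. Nothing can then be predicted, but the jumps have length of order $n$.

Suppose that we try to reproduce this second patrol, as seen from each node, while moving at most one edge per step. Let $p=1/n$. The pattern absent–present–absent must have probability $p(1-p)^2$ at node $1$. It forces the pattern present–absent–present at node $2$, which must have probability $p^2(1-p)$. This is impossible for $n\ge3$. We will show that jumps of a fixed length, independent of $n$, remove every obstacle.

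### B. Related Work

The closest earlier result is due to Duan, George, and Bullo [2]. They introduced the RTE, proved the upper bound $\mathcal H_{\max}$ in Eq. (1) below, and attained it on the complete graph by independent sampling. Reference [1] proves that optimal lifting does not decrease the RTE and reports numerical gains. We know of no published construction that attains $\mathcal H_{\max}$ on arbitrarily large graphs of bounded degree.

An adversary confined to one node also appears in the uniformed patroller game [3]. For simple random walk, the return times to one node reveal spectral information about the graph [4]. Our goal is to remove all such information.

Our problem amounts to coupling $n$ Bernoulli processes so that they partition time and respect the graph. Couplings with exact marginal laws and hard joint constraints occur in avoidance coupling [5] and Poisson splitting [6]. Our construction borrows the persistent motion of the lifted walk in [7]. Our obstruction on the ring rests on the uniformity of ranks, an idea familiar from fluctuation theory [8].

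### C. Contributions

We define local secrecy and show that it is equivalent to optimality for an entropy metric and for a capture game. We construct locally secret lifted MCs with $O(\log n)$ bits of memory on all connected undirected graphs, using steps of $O(\pi_{\max}/\pi_{\min})$ edges. A corridor shows that this order is necessary. Finally, we prove that one-edge steps do not suffice on large rings with uniform $\pi$.

We prescribe the graph and the visit frequencies but, unlike [1], not the collapsed MC. Our constants are large, so the construction settles an existence question and is not a design for small environments.

## II. Lifted Markov Chains

Let $\mathcal G$ be a connected undirected graph on $n\ge2$ nodes, with graph distance $d$. Let $\pi$ be a positive probability vector and put $\kappa=\pi_{\max}/\pi_{\min}$.

A *patrol* is a stationary process $(X_t)_{t\in\mathbb Z}$ on the nodes with $\mathbb P(X_t=j)=\pi_j$. It has *stride* at most $r$ if $d(X_t,X_{t+1})\le r$ almost surely. Only $X_t$ counts as visited at time $t$. Equivalently, the patrol moves on the graph power $\mathcal G^r$ with self-loops and unit travel times.

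A *lifted MC* is an irreducible MC $X^{\rm lift}_t$ whose finite state space is partitioned into sets $S_1,\dots,S_n$. At stationarity it defines a patrol, with $X_t=j$ when $X_t^{\rm lift}\in S_j$. It is a lifting of its collapsed MC in the sense of [1], [9].

An adversary at node $j$ observes $Z_t^j=\mathbf 1\{X_t=j\}$.

**Definition 1 (Local Secrecy).** A patrol is *locally secret* if, for each node $j$, the variables $(Z^j_t)_{t\in\mathbb Z}$ are independent.

### A. Metrics for Local Adversaries

Let $T_j=\min\{t\ge1:X_t=j\}$, and let the return time $R_j$ have the law of $T_j$ given $X_0=j$. Stationarity gives $\mathbb P(T_j=k)=\pi_j\mathbb P(R_j\ge k)$. Logarithms are natural, $H$ is Shannon entropy, and $H_b$ is the binary entropy function.

*1) Lifted Kemeny constant.* As in [1], this is $\mathcal K^{\rm lift}=\sum_j\pi_j\mathbb E[T_j]$.

*2) Entropies.* We use three quantities:

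$$
\mathcal H^{\rm seq}=\sum_j H\big(Z_1^j\mid (Z^j_t)_{t\le0}\big),\qquad
\mathcal H^{\rm lift}=\sum_j\pi_jH(R_j),\qquad
\mathcal H_{\max}=\sum_jH_b(\pi_j). \tag{1}
$$

The second is the lifted RTE of [1] without truncation. The first is its counterpart for an adversary who remembers every visit. The two agree for non-lifted MCs.

*3) Local capture probability.* Suppose that an attack on $j$ has an independent duration $\tau$ with $\mathbb P(\tau\ge k)=\beta^k$, where $0<\beta<1$. It is intercepted if $T_j\le\tau$. The capture probability after the history most favorable to the adversary is

$$
\mathcal J_j(\beta)=\operatorname{ess\,inf}\ \mathbb E\big[\beta^{T_j}\mid (Z^j_t)_{t\le0}\big].
$$

The next result is proved in Appendix A.

**Proposition 2 (Secrecy Is Optimality).** *For every lifted MC the following hold.*

*(i) $\mathcal H^{\rm seq}\le\mathcal H^{\rm lift}\le\mathcal H_{\max}$, and $\mathcal H^{\rm seq}=\mathcal H_{\max}$ if and only if the patrol is locally secret.*

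*(ii) $\mathcal J_j(\beta)\le \beta\pi_j/(1-\beta+\beta\pi_j)$, with equality for all $j$ and $\beta$ if and only if the patrol is locally secret.*

## III. Quantifying the Cost of Secrecy

### A. Main Results

**Theorem 3 (Stride Bounds).**

*(i) For every connected undirected graph $\mathcal G$ and every positive $\pi$, there is a lifted MC with visit frequencies $\pi$, stride at most $10^9\kappa$, and $n^{O(1)}$ virtual states such that*

$$
\mathbb P\big(X_t=j\mid X_0^{\rm lift}=l\big)=\pi_j\qquad\text{for all } j,\ l\in S_j,\ t\ge1. \tag{2}
$$

*The exponent in the number of states is absolute. This lifted MC is locally secret.*

*(ii) For every $n\ge2$ and $1\le\kappa\le n-1$, there is a $\pi$ with ratio $\kappa$ on the $n$-node corridor for which every lifted MC with $\mathcal H^{\rm lift}=\mathcal H_{\max}$ has stride at least $\kappa/8$. In particular, this holds for every locally secret lifted MC.*

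Eq. (2) implies local secrecy. Indeed, the Markov property gives $\mathbb P(X_{t_1}=\dots=X_{t_k}=j)=\pi_j^k$ for all $t_1<\dots<t_k$, and these probabilities determine the law of $Z^j$. The same argument applies from any fixed $l\in S_j$. Thus the wait for the next visit remains geometric even if the adversary reads the patroller's entire memory at every visit.

**Corollary 4 (Complete-Graph Performance).** *The lifted MC in Theorem 3(i) attains all upper bounds in Proposition 2. It also has $\mathcal K^{\rm lift}=n$, which is less than twice the value of any lifted MC on $n$ nodes.*

*Proof.* Each $T_j$ is geometric with mean $1/\pi_j$, so $\mathcal K^{\rm lift}=n$. For any lifted MC, $\mathbb E[R_j]=1/\pi_j$, and Jensen's inequality gives $\mathbb E[T_j]=\frac{\pi_j}2\mathbb E[R_j(R_j+1)]\ge\frac12(1/\pi_j+1)$. Hence $\mathcal K^{\rm lift}\ge(n+1)/2$. ∎

The obstruction in Section I-A came from a dead end. The next theorem shows that stride one can fail even on a Hamiltonian graph.

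**Theorem 5 (Leakage on the Ring).** *On the ring with $n\ge3000$ nodes and uniform $\pi$, every patrol of stride one satisfies $\mathcal H^{\rm seq}\le\mathcal H_{\max}-10^{-6}$. This includes patrols with infinite memory.*

Theorem 3(i) is proved in Section IV and Theorem 5 in Section V.

### B. Corridor Environment: Lower Bound in Theorem 3

For the corridor with uniform $\pi$, Theorem 3(i) gives a locally secret patrol on a fixed power of the path. This graph has bounded degree and diameter of order $n$. Unequal priorities force a longer stride.

*Proof of Theorem 3(ii).* Let $\pi_1=\kappa/(n-1+\kappa)$ and $\pi_j=1/(n-1+\kappa)$ for $j>1$. If $\mathcal H^{\rm lift}=\mathcal H_{\max}$, then $R_1$ is geometric (Appendix A), so $\mathbb E[T_1]=1/\pi_1$. At stride $r$ we have $rT_1\ge d(X_0,1)$. Therefore

$$
r\ge\pi_1\,\mathbb E[d(X_0,1)]=\frac{\kappa\, n(n-1)}{2(n-1+\kappa)^2}\ge\frac\kappa8. \qquad∎
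$$

## IV. Upper Bound in Theorem 3

The construction has two layers. A *guide* chooses a zone of nearby nodes, and returns to that zone at each lag with a probability that is correct up to a constant factor. A second rule chooses a node in the zone and cancels the remaining error exactly. Each correction couples only two consecutive visits to a zone, so corrections at different lags do not interfere.

If $\pi_{\max}>10^{-9}$, then $n\le1/\pi_{\min}<10^9\kappa$, and independent sampling from $\pi$ already has the required stride. We assume from now on that $\pi_{\max}\le10^{-9}$.

### A. Zones

The cube of a connected graph with at least three nodes is Hamiltonian, by a theorem of Sekanina and of Karaganis [10]. We can therefore order the nodes cyclically so that consecutive nodes are within distance three. Represent them, in this order, by half-open arcs of lengths $\pi_j$ that partition the circle $[0,1)$, starting at $0$.

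We group the arcs into *blocks* of tiers $0,\dots,5$. The tier-0 blocks are the nodes. Suppose that $i\le4$ and that all tier-$i$ blocks have length at most $w_i=8^i\pi_{\max}$. Put $q=\lfloor1/(6w_i)\rfloor$. Since $q\ge6$, we have $6w_i\le1/q\le7w_i$.

Merge the tier-$i$ blocks whose left endpoints lie in the same interval $[k/q,(k+1)/q)$. Each merged block has length within $w_i$ of $1/q$, hence between $5w_i$ and $8w_i$. These are the blocks of tier $i+1$, and the blocks merged to form one are its *children*. Every child has at most $1/5$ of its parent's length.

The tier-5 blocks are the *zones*. Let $m$ be the largest multiple of $24$ not exceeding $(500\cdot8^5\pi_{\max})^{-1}$. This bound exceeds $61$, so $48\le m\le n$ and

$$
m\,\pi(C)\le\frac1{500}\ \text{ for every zone } C,\qquad \frac1m\le2.5\cdot10^7\pi_{\max}. \tag{3}
$$

### B. Motion of the Guide

Put $h=m/8$. The guide has a position $z\in\mathbb Z_m$, a heading $\sigma\in\{-1,1\}$, and a clock $c\in\{0,\dots,m-1\}$. It also has counters $a\in\{0,\dots,m-1\}$ and $b\in\{0,\dots,h-1\}$. One step consists of the following operations, with independent random draws.

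1. Advance $c$ by one modulo $m$. If $c=0$, redraw $a$ uniformly. If $h$ divides $c$, redraw $b$ uniformly. The *drift* is $\mathbf 1\{c<a\}-\mathbf 1\{(c\bmod h)<b\}$.
2. With probability $1-6/m$, the *run* is $3\sigma$. Otherwise a *turn* occurs: the run is $\sigma\zeta$, with $\zeta$ uniform on $\{-2,\dots,3\}$, and then $\sigma$ changes sign.
3. Add the drift and the run to $z$.

Turns make a return possible at every lag. The counter $b$ spreads out the duration of a lap, and $a$ eventually makes the position exactly uniform. The following lemma, proved in Appendix B, makes these statements precise.

**Lemma 6.** *Let $D_t=z_t-z_0\in\mathbb Z_m$, and let $N_t$ count the turns in steps $1,\dots,t$. For every initial state and every $v\in\{-1,0,1\}$:*

*(i) $D_t$ is uniform for $t\ge2m$;*

*(ii) $1/(em)\le\mathbb P(D_t=v)\le4/m$ for $t\ge1$;*

*(iii) $\mathbb P(D_t=v,\ N_t>40)\le0.031/m$ for $t<2m$.*

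### C. Legs and Links

A new *leg* begins at every step at which a turn occurs or $h$ divides $c$. Each leg receives three fresh independent labels:

- an offset $\omega$, uniform on $[0,1)$;
- a tier $\ell$, uniform on $\{1,\dots,5\}$;
- a key $\xi$, uniform on $[0,1)$.

Write $\omega_t,\ell_t,\xi_t$ for the labels of the leg containing time $t$. The guide selects the zone $C_t$ that contains the point $(z_t+\omega_t)/m$. Its state $y_t=(z,\sigma,c,a,b,\omega,\ell)_t$ is Markov. The keys are not part of this state and do not affect it.

*No zone is selected twice in one leg.* To see this, let $I_z=[z/m,(z+1)/m)$. By Eq. (3), $C_s$ is contained in $I_{z_s-1}\cup I_{z_s}\cup I_{z_s+1}$. Between two times in the same leg, the guide takes fewer than $h$ steps, all in one direction and of length $2$, $3$, or $4$. Its displacement thus has absolute value between $2$ and $m/2$, which excludes a return to $C_s$.

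Fix a guide state $y$ with zone $C$. Put $\mu=\pi(C)$ and $u_y(t)=\mathbb P_y(C_t=C)$. For $t\ge1$, conditioning on the motion of Section IV-B gives

$$
\mathbb P_y(C_t=C\mid\text{motion})=m\,|C\cap I_{z_t}|. \tag{4}
$$

If a new leg has begun, this holds because its offset is fresh. Otherwise both sides vanish. Lemma 6 now gives

$$
\mu/e\le u_y(t)\le4\mu\quad(t\ge1),\qquad u_y(t)=\mu\quad(t\ge2m). \tag{5}
$$

We say that time $t$ is *linked to* time $s<t$ if all of the following hold:

- $s$ is the most recent earlier time with $C_s=C_t$;
- $t-s<2m$, and at most $40$ turns occur in steps $s+1,\dots,t$;
- $\ell_s\ne\ell_t$.

Links depend only on the path of the guide. Let $f_y(t)$ be the probability, starting from $y$, that $t$ is linked to $0$.

**Lemma 7.** *For $1\le t<2m$ we have $f_y(t)>0$ and*

$$
\gamma_y(t):=\frac{\mu-u_y(t)}{f_y(t)}\in[-1,3]. \tag{6}
$$

*Proof.* By the Markov property and Eqs. (3) and (5), the probability of selecting $C$ both at time $t$ and at some time in $\{1,\dots,t-1\}$ is at most $2m(4\mu)^2\le0.064\mu$. By Eq. (4) and Lemma 6(iii), the probability of selecting $C$ at time $t$ after more than $40$ turns is at most $0.031\mu$.

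A return to $C$ occurs in a new leg, whose tier is independent of the motion and the offsets. That tier differs from $\ell_0$ with probability $4/5$. Writing $u=u_y(t)$ and $f=f_y(t)$, we obtain

$$
f\ge0.8\,(u-0.1\mu)>0.
$$

It follows that $u-\mu\le f$ whenever $u\le4.6\mu$, and that $\mu-u\le3f$ whenever $u\ge(1.24/3.4)\mu$. Both conditions hold by Eq. (5), since $1.24/3.4<0.365<1/e$. ∎

### D. Choosing the Node

We need to change the probability of repeating a choice without changing the distribution of that choice. The next lemma is proved in Appendix C.

**Lemma 8.** *Let $\phi$ be a probability vector with entries in $(0,1/5]$, and let $\gamma\in[-1,3]$. There is a stochastic matrix $K$ with $\phi^\top K=\phi^\top$ and $K(i,i)=(1+\gamma)\phi_i$ for all $i$.*

For a block $B$ of positive tier, fix such a matrix $K_{B,\gamma}$, where $\phi$ lists the relative lengths of the children of $B$. Let $B[\xi]$ be the child containing the point at fraction $\xi$ along $B$. For a uniform key $\xi$, this child has distribution $\phi$.

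At time $t$, the patroller starts from $C_t$ and descends through the blocks to a node $X_t$. At a block $B$ of tier $i$, it chooses a child by the following rule, using fresh randomness.

1. If $i=\ell_t$, choose $B[\xi_t]$.
2. If $t$ is linked to $s$ and $i=\ell_s$, sample from row $B[\xi_s]$ of $K_{B,\gamma}$, where $\gamma=\gamma_{y_s}(t-s)$.
3. Otherwise, sample a child in proportion to its length.

Cases 1 and 2 do not conflict, because linked times have different tiers.

### E. Proof of Theorem 3(i)

*Stride.* Consecutive points $(z_t+\omega_t)/m$ are within $5/m$ on the circle. By Eq. (3), the arcs of $X_t$ and $X_{t+1}$ lie in a common arc of length at most $6/m\le1.5\cdot10^8\pi_{\max}$. This arc contains at most $1.5\cdot10^8\kappa$ whole nodes. Hence $d(X_t,X_{t+1})\le4.5\cdot10^8\kappa$.

*Virtual states.* An offset matters only through the zone that it selects at each position. A key matters only through the child that it selects in each block. We may therefore replace each by its cell in a partition of $[0,1)$ into $O(n)$ intervals.

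Let the virtual state consist of the current node and a record of the last $57$ legs, including the current leg. For each leg we store its first guide state, its key, and its duration so far. There are $n^{O(1)}$ such states. Within a leg the guide evolves deterministically, so the record determines its path over these legs.

If $t$ is linked to $s$, at most $40+16$ legs begin in steps $s+1,\dots,t$, because $2m=16h$. The record therefore suffices to detect links and to apply the rule of Section IV-D. Once $57$ legs have elapsed, the virtual state is a finite time-homogeneous MC. We restrict it to a closed communicating class that it can reach.

*Eq. (2).* Fix a node $j$ and its ancestors $j=B_0\subset B_1\subset\dots\subset B_5=C$. Put $\mu=\pi(C)$ and $\theta_i=\pi(B_{i-1})/\pi(B_i)$, so that $\prod_i\theta_i=\pi_j/\mu$.

Given the guide path and the keys, and on the event $C_t=C$, the probability that $X_t=j$ is a product of five factors. The factor for tier $i$ is

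$$
\begin{cases}
\mathbf 1\{B_i[\xi_t]=B_{i-1}\} & \text{if } i=\ell_t,\\[2pt]
K_{B_i,\gamma}\big(B_i[\xi_s],B_{i-1}\big) & \text{if $t$ is linked to $s$ and } i=\ell_s,\\[2pt]
\theta_i & \text{otherwise.}
\end{cases} \tag{7}
$$

Start at time $0$ from any virtual state in $S_j$, with guide state $y$, and let $t\ge1$. Condition on the guide path, suppose that $C_t=C$, and average over the keys of the later legs. Time $t$ lies in a later leg than all earlier visits to $C$. So $\xi_t$ is fresh, and the factor for tier $\ell_t$ averages to $\theta_{\ell_t}$. Since $C_0=C$, any link from $t$ goes to a time $s\ge0$. There are three cases.

- *There is no link.* The product averages to $\pi_j/\mu$.
- *Time $t$ is linked to $s>0$.* The times $0,s,t$ lie in different legs, so $\xi_s$ is also fresh and is independent of $\xi_t$. The value of $\gamma$ is fixed by the guide path. Since $\phi^\top K=\phi^\top$, the factor for tier $\ell_s$ averages to $\theta_{\ell_s}$. The product again averages to $\pi_j/\mu$.
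- *Time $t$ is linked to $0$.* Node $j$ was chosen at time $0$, so $B_{\ell_0}[\xi_0]=B_{\ell_0-1}$. The factor for tier $\ell_0$ is therefore a diagonal entry of $K$. The product averages to $(1+\gamma_y(t))\pi_j/\mu$.

For $t<2m$, averaging over the guide path and using Eq. (6) yields

$$
\mathbb P(X_t=j)=\frac{\pi_j}{\mu}\big(u_y(t)+\gamma_y(t)f_y(t)\big)=\pi_j.
$$

For $t\ge2m$, the third case cannot occur and $u_y(t)=\mu$. This proves Eq. (2).

*Visit frequencies.* Start from any virtual state and let $t\ge3m$. Lemma 6(i) and the fresh offset give $\mathbb P(C_t=C)=\mu$. Any link from $t$ goes to a time $s>m$, so all keys in Eq. (7) are fresh. Thus $\mathbb P(X_t=j)=\pi_j$ from every virtual state, and the stationary mass of $S_j$ is $\pi_j$. ∎

## V. Limits of Local Secrecy

### A. Proof of Theorem 5

For $A\subseteq\{1,\dots,n\}$, define

$$
\operatorname{alt}(A)=\sum_{t\in\{1,\dots,n\}\setminus A}(-1)^{|A\cap[1,t]|},\qquad
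\delta(k,\Delta)=3k-\frac{3k\Delta^2+k^3}{n^2}.
$$

If $|\Delta|\le n-k$, then $0\le\delta(k,\Delta)\le3k$. Call $A$ *crowded* if two of its elements differ by at most $2$. Our test statistic is

$$
\psi(A)=\delta\big(|A|,\operatorname{alt}(A)\big)\,\mathbf 1\{|A|\le5\}-45\cdot\mathbf 1\{A\text{ is crowded}\}\ \in[-45,15].
$$

The following lemmas are proved in Appendices D and E.

**Lemma 9.** *For every stride-one trajectory $X_1,\dots,X_n$ on the $n$-node ring, the sets $A_j=\{t:X_t=j\}$ satisfy $\frac1n\sum_j\psi(A_j)\le2$.*

**Lemma 10.** *If $n\ge3000$ and $A$ contains each time independently with probability $1/n$, then $\mathbb E[\psi(A)]\ge2.05$.*

*Proof of Theorem 5.* Let $\nu_j$ be the law of $A_j$ under the patrol, and let $\nu$ be the law in Lemma 10. The range of $\psi$ has length at most $60$. By the two lemmas, the total variation distance between $\nu_j$ and $\nu$, averaged over $j$, is at least $0.05/60=1/1200$. Pinsker's and Jensen's inequalities give

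$$
\frac1n\sum_jD_{\rm KL}(\nu_j\|\nu)\ge\frac{2}{1200^2}>10^{-6}.
$$

Each $Z^j_t$ has mean $1/n$, so $D_{\rm KL}(\nu_j\|\nu)=nH_b(1/n)-H(A_j)$. The entropy rate of the stationary process $Z^j$ is at most $H(A_j)/n$. Summing over $j$ proves the theorem. ∎

### B. Reversibility and Collusion

A locally secret lifted MC cannot be reversible unless it uses every edge of the complete graph. Indeed, let $g(l)=\mathbb P(X_1=j\mid X_0^{\rm lift}=l)$. At stationarity $\mathbb E[g]=\pi_j$, and reversibility gives $\mathbb E[g^2]=\mathbb P(X_{-1}=X_1=j)=\pi_j^2$. Hence $g$ is identically $\pi_j$.

The restriction to one observed node is also necessary. If every pair $(Z^i,Z^j)$ had the same law as under independent sampling, then every transition $i\to j$ would have frequency $\pi_i\pi_j>0$.

## VI. Conclusion

With a stride proportional to $\pi_{\max}/\pi_{\min}$, a lifted MC on any connected undirected graph can look exactly like independent sampling from each single node. With stride one and uniform frequencies, this is impossible on a large ring.

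Three questions remain open. The least universal stride for uniform $\pi$ lies between $2$ and $10^9$. We do not know whether non-lifted MCs can achieve local secrecy on all corridors with bounded stride. Finally, Theorem 5 concerns $\mathcal H^{\rm seq}$, and it does not decide whether $\mathcal H^{\rm lift}$ can reach $\mathcal H_{\max}$ on the ring at stride one.

## Appendix

### A. Proof of Proposition 2

Fix $j$ and drop it from $Z$, $T$, and $R$.

(i) Let $1-L$ be the time of the last visit at or before time $0$. Then $\mathbb P(L=k)=\pi_j\mathbb P(R\ge k)$ and $\mathbb P(Z_1=1\mid L=k)=\mathbb P(R=k\mid R\ge k)$. The chain rule for entropy gives

$$
\pi_jH(R)=\pi_j\sum_{k\ge1}\mathbb P(R\ge k)\,H_b\big(\mathbb P(R=k\mid R\ge k)\big)=H(Z_1\mid L).
$$

Therefore $H(Z_1\mid(Z_t)_{t\le0})\le\pi_jH(R)\le H_b(\pi_j)$. The second inequality is tight exactly when $Z_1$ is independent of $L$, that is, when $R$ is geometric. Both are tight exactly when $Z_1$ is independent of the past. By stationarity, this means that $Z$ is i.i.d.

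(ii) Put $\alpha=\mathbb E[\beta^T]$ and $\alpha'=\mathbb E[\beta^T\mid Z_0=1]$. Conditioning on $Z_1$ and using stationarity gives $\alpha=\beta(\pi_j+\alpha-\pi_j\alpha')$, or

$$
(1-\beta)\alpha+\beta\pi_j\alpha'=\beta\pi_j.
$$

Both $\alpha$ and $\alpha'$ are at least $\mathcal J_j(\beta)$, which proves the bound. Equality forces $\alpha=\mathcal J_j(\beta)$, so the conditional expectation of $\beta^T$ given the past equals the bound almost surely. The bound is the generating function of the geometric law. Equality for all rational $\beta$ thus implies $\mathbb P(Z_1=1\mid(Z_t)_{t\le0})=\pi_j$. The converse is immediate. ∎

### B. Proof of Lemma 6

Let $U_t$ and $W_t$ be the integer sums of the runs and of the drifts in steps $1,\dots,t$. These two processes are independent, $|W_t|\le t$, and $D_t\equiv U_t+W_t\pmod m$.

*Uniformity.* If $t\ge2m$, the steps include a complete clock cycle that begins with a fresh draw of $a$. This draw contributes exactly $a$ to $W_t$ and is independent of all other contributions. This proves (i). The same argument for $b$ shows that

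$$
\max_w\mathbb P(W_t\equiv w\bmod m)\le8/m\qquad\text{for }t\ge m/4. \tag{8}
$$

*One turn.* Suppose that the first $s$ steps contain exactly one turn, at step $i$ and with value $\zeta$. Then

$$
\sigma_0U_s=3(i-1)+\zeta-3(s-i). \tag{9}
$$

The $6s$ pairs $(i,\zeta)$ give each integer in $[1-3s,3s]$ exactly once. Each pair has probability $\frac1m(1-6/m)^{s-1}$, which is at least $1/(em)$ when $s\le m/6$.

*Lower bound.* For $t\le m/6$, we have $|v-W_t|\le t+1\le3t-1$. Given $W_t$, one of the pairs in Eq. (9) with $s=t$ therefore yields $D_t=v$.

For $t>m/6$, take $s=m/6$. With probability at least $1/e$, the first $s$ steps contain exactly one turn. On that event $U_s$ is uniform modulo $m$ and the heading after step $s$ is $-\sigma_0$. So $U_s$ is conditionally independent of $U_t-U_s$ and $W_t$, and $D_t$ is conditionally uniform. This proves the lower bound in (ii).

*Upper bounds.* Fix $W_t$, the number $k\ge1$ of turns, and the times and values of all turns but the first. Let $s+1$ be the time of the second turn, with $s=t$ if $k=1$. By Eq. (9), the $6s$ choices for the first turn give consecutive values of $U_t$. At most $1+6s/m$ of them give $D_t=v$.

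Each full pattern of turns has probability $m^{-k}(1-6/m)^{t-k}$, and the later turns can be chosen in $\binom{t-1}{k-1}6^{k-1}$ ways. Summing the terms $1$ and $6s/m$ separately yields

$$
\mathbb P(D_t=v,\ N_t=k)\le\frac{\mathbb P(N_{t-1}=k-1)+\mathbb P(N_t=k)}m.
$$

Consequently,

$$
\mathbb P(D_t=v,\ N_t\ge k)\le\frac2m\,\mathbb P(N_t\ge k-1). \tag{10}
$$

For $t<2m$, the mean and variance of $N_t$ are at most $12$. Chebyshev's inequality gives $\mathbb P(N_t\ge40)\le12/28^2$. Eq. (10) with $k=41$ now proves (iii).

With $k=1$, Eq. (10) shows that paths with a turn contribute at most $2/m$ to $\mathbb P(D_t=v)$. If there is no turn and $t<m/4$, then $2\le|U_t+W_t|\le m-4$, so $D_t\ne v$. If $t\ge m/4$, Eq. (8) bounds the contribution of paths with no turn by $8e^{-3/2}/m<2/m$. This completes (ii). ∎

### C. Proof of Lemma 8

Put $\lambda_i=\phi_i-(1+\gamma)\phi_i^2>0$ and $\Lambda=\sum_i\lambda_i$. We claim that $2\lambda_i\le\Lambda$. Both sides are affine in $\gamma$, so it suffices to check the endpoints. At $\gamma=-1$, we have $2\lambda_i\le2/5$ and $\Lambda=1$. At $\gamma=3$, we have $2\lambda_i\le1/8$ and $\Lambda\ge1/5$.

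Place arcs of lengths $\lambda_i$ around a circle of circumference $\Lambda$. Let $q_{ik}$ be the measure of the set of points in arc $i$ whose antipodes lie in arc $k$. The matrix $q$ is symmetric and has row sums $\lambda_i$. By the claim, its diagonal is zero.

Set $K(i,i)=(1+\gamma)\phi_i$ and $K(i,k)=q_{ik}/\phi_i$ for $k\ne i$. Then $K$ is stochastic and satisfies detailed balance with respect to $\phi$. ∎

### D. Proof of Lemma 9

Unwrap the trajectory to an integer path $x_1,\dots,x_n$ with steps in $\{-1,0,1\}$. It occupies at most $n$ consecutive levels, so distinct occupied levels correspond to distinct nodes. Since $\psi(\emptyset)=0$, we may sum over levels instead of nodes.

For a level $x$, let $A_x$ be its set of visit times, let $k_x=|A_x|$, and let

$$
\Delta_x=\#\{t:x_t<x\}-\#\{t:x_t>x\}.
$$

We have $\Delta_x+k_x=\Delta_{x+1}-k_{x+1}$, and this quantity increases from $-n$ to $n$. The sum of $(\Delta_x+k_x)^3-(\Delta_x-k_x)^3$ therefore telescopes to $2n^3$. Hence $\sum_x(3k_x\Delta_x^2+k_x^3)=n^3$. Since $\sum_xk_x=n$, we obtain

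$$
\sum_x\delta(k_x,\Delta_x)=2n, \tag{11}
$$

and every term is nonnegative.

Call $x$ *regular* if none of $A_{x-1},A_x,A_{x+1}$ is crowded. At each visit to a regular level at a time $1<t<n$, we have $\{x_{t-1},x_{t+1}\}=\{x-1,x+1\}$. The path thus changes sides at every such visit, and $|\Delta_x|=|\operatorname{alt}(A_x)|$.

By Eq. (11), the first term of $\psi$ sums to at most $2n$ over the regular levels. It is at most $15$ at any other level. There are at most three irregular levels for each crowded one, so the second term of $\psi$ cancels their contribution. ∎

### E. Proof of Lemma 10

Condition on $|A|=k$, where $1\le k\le5$, and choose two distinct nonmembers uniformly. Their positions in the combined ordering with the $k$ members are uniform. So exactly $i$ members lie between them with probability $2(k+1-i)/[(k+1)(k+2)]$, for $0\le i\le k$.

The mean $\rho_k$ of $(-1)^i$ is therefore $1/(k+2)$ for odd $k$ and $1/(k+1)$ for even $k$. Expanding the square gives

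$$
\mathbb E\big[\operatorname{alt}(A)^2\mid|A|=k\big]=(n-k)+(n-k)(n-k-1)\rho_k\le n+n^2\rho_k.
$$

Thus the conditional mean of $\delta(k,\operatorname{alt}(A))$ is at least $k(3-3\rho_k-4/n)$. Here $\rho_1=\rho_2=1/3$, and $\rho_k\le1/5$ for $k\ge3$.

Let $N$ be binomial with parameters $n-1$ and $1/n$, so that $k\,\mathbb P(|A|=k)=\mathbb P(N=k-1)$. A union bound shows that $A$ is crowded with probability at most $2/n$. Hence

$$
\mathbb E[\psi(A)]\ge2+0.4\,\mathbb P(N\ge2)-2.4\,\mathbb P(N\ge5)-\frac{94}n.
$$

For $n\ge3000$, we have $\mathbb P(N\ge2)=1-2(1-1/n)^{n-1}\ge0.26$ and $\mathbb P(N\ge5)\le1/120$. The right side is at least $2.084-94/3000>2.05$. ∎
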